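# A sharp computational limit on predicting the coding transition in a simple model of molecular codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Tlusty's model, a molecular code appears when the price of specificity falls below a critical value, which linear stability estimates from two eigenvalues. We determine how far this estimate can be improved. We assume symmetric misreading, a uniform state that is the unique best non-coding state, and a diversity weight above an explicit bound. The true critical price then lies between the spectral estimate and $K$ times that estimate, where $K$ depends only on the distances between meanings. For $m\ge3$ equidistant meanings, $K=m(m-2)/[2(m-1)\ln(m-1)]$. Our main result is that, whenever $K>1$, no polynomial-time method guarantees a smaller constant factor unless P = NP. It is even NP-hard to tell whether a code will emerge continuously along the smoothest mode, exactly at the spectral value, or will jump in at almost $K$ times that value, orthogonally to this mode. The hard readers are very noisy. For accurate readers with many symbols, the transition always lies near the upper end of the range.

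## 1. Introduction

A molecular code pays for itself only when specific recognition is cheap enough. Tlusty [1] made this statement quantitative in a model that weighs the error-load and the diversity of a code against its information cost (see also [2, 3]). The price of information acts as a temperature. The random, non-coding state loses stability at a temperature fixed by one eigenvalue of the reading matrix and one eigenvalue of the distance matrix, and the unstable direction is the smoothest non-constant mode of the symbol graph. This criterion is attractive because it replaces a search over all codes by a diagonalization.

Loss of stability, however, need not mark the true transition. The mean-field Potts magnet orders discontinuously while its disordered state is still locally stable [4, 5], and a first-order coding transition occurs in a related model of codes [6]. For particular mean-field interactions one can decide whether the two thresholds coincide [7, 8]. This suggests looking for a better general criterion, perhaps using eigenvectors, higher Landau coefficients or convex relaxations.

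Here we show that, under the assumptions of section 2 and unless P = NP, no efficient criterion has a better constant-factor guarantee. The spectral criterion locates the transition within a factor $K$ that depends only on the meaning space (Theorem 1). For every fixed meaning space with $K>1$, achieving any smaller constant factor is NP-hard (Theorem 2). The same conclusion holds for the ordering temperature of a mean-field Potts magnet with at least three states and arbitrary signed couplings.

Earlier hardness results concern other quantities, such as the information-bottleneck optimum [9] and Ising partition functions under spectral constraints [10]. The closest are the sharp results for zero-temperature quadratic problems by Khot and Naor [11], Guruswami *et al.* [12], and Briët, Regev and Saket [13]. From [12, 13] we borrow two ideas: encoding a formula in a linear subspace, and contrasting one random variable with a nearly Gaussian sum of many. A transition temperature poses a further difficulty. It is a ratio of gain to cost, so it may be decided by a code that involves a vanishing fraction of the symbols. Such localized solutions are a recognized obstacle in hardness proofs [14]. We handle them by a scale-invariant inequality for tensor powers (Lemma 2), combined with an anti-ferromagnetic coupling. We know of no earlier result that fixes the best achievable approximation factor for a mean-field transition temperature.

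We first bound the gap between the two thresholds. A toy model then shows that readers with identical spectra can lie at opposite ends of this gap. Next we hide the difference between the two toy readers in a Boolean formula, and we close with the implications for accurate readers.

## 2. The fitness and the two coding temperatures

There are $n$ symbols and $m\ge2$ meanings. A code $p$ assigns to each symbol $i$ a probability vector $p_i$ over the meanings, with average $\bar p$. The fitness of [1] is

$$H=-\sum_{i,j}r_{ij}\,p_i^{T}cp_j+w_D\sum_{i\ne j}p_i^{T}cp_j-w\sum_i \mathrm{KL}(p_i\|\bar p),\tag{1}$$

where KL is relative entropy and $w$ is the cost "temperature", called $w_C$ in [1]. The *reader* $r$ is symmetric and non-negative, with unit row sums. Its largest eigenvalue on the vectors of zero sum is $\lambda$, and we put $\Lambda=\lambda+w_D$. The distance matrix $c$ is symmetric and non-negative, with zero diagonal.

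A non-coding state, $p_i=q$ for all $i$, has fitness $n\kappa\,q^Tcq$, where $\kappa=(n-1)w_D-1$. The stability analysis of [1] starts from the uniform vector $u$. This is the unique fittest non-coding state exactly when $\kappa>0$, the row sums of $c$ are equal, and $c$ is negative definite on the vectors of zero sum. We assume this throughout and call such a $c$ *balanced*. Since $r$ has non-negative trace, $\lambda\ge-1/(n-1)$, so $\Lambda>0$.

For a vector $z$ of zero sum, write $|z|$ for its Euclidean length and $|z|_c^2=-z^Tcz$. Let $\gamma_0>0$ and $\gamma$ be the best constants in $\gamma_0|z|^2\le|z|_c^2\le\gamma|z|^2$. Thus $-\gamma$ is the smallest eigenvalue of $c$. The sign $\mathbb E$ denotes a uniform average, and norms and inner products of functions of the symbols are averages as well. For the deviation $x_i=p_i-u$, for example, $\|x\|^2=\mathbb E|x_i|^2$ and $\|x\|_c^2=\mathbb E|x_i|_c^2$.

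Let $P_1$ be the $n\times n$ matrix with all entries $1/n$. Put $d(q)=\mathrm{KL}(q\|u)$ and $S=\mathbb E\,d(p_i)$. The advantage per symbol over the uniform state is $G-wI$, where

$$G=-\frac1n\sum_{i,j}B_{ij}\,x_i^Tcx_j,\qquad B=r+w_D\,\mathrm{Id}-nw_DP_1,\qquad I=S-d(\bar p).\tag{2}$$

We use three elementary bounds for probability vectors,

$$|q-q'|^2\le \mathrm{KL}(q\|q'),\qquad |q-q'|^2\le2p_{\max}\mathrm{KL}(q\|q'),\qquad d(q)\le m|q-u|^2,\tag{3}$$

where $p_{\max}$ bounds the entries of $q$ and $q'$. The first follows from Pinsker's inequality, since $|z|^2\le\frac12(\sum_\alpha|z_\alpha|)^2$ when $z$ has zero sum. The second follows from $(t\ln t)''=1/t$, and the third from $\ln t\le t-1$.

The matrix $B$ has eigenvalue $-\kappa$ on the constants and top eigenvalue $\Lambda$ on their complement. Together with a Taylor expansion of $I$ at $x=0$, this gives

$$G\le\Lambda\|x-\bar x\|_c^2-\kappa|\bar x|_c^2,\qquad I=\tfrac m2\|x-\bar x\|^2+o(\|x\|^2).\tag{4}$$

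We compare two temperatures,

$$w^*=\frac{2\Lambda\gamma}{m},\qquad w^\dagger=\sup_{I>0}\frac GI.\tag{5}$$

The first is the spectral criterion, Eq. 10 of [1]. The second is the true coding temperature: the uniform state is optimal above it, and every optimal code carries information below it. The transition is *continuous* if all optimal codes tend to $u$ as $w\uparrow w^\dagger$, and *discontinuous* if they stay away from $u$.

The gap between these temperatures is governed by a constant of the meaning space,

$$\sigma=\sup_{q\ne u}\frac{|q-u|_c^2}{d(q)},\qquad K=\frac{m\sigma}{2\gamma}.\tag{6}$$

Note that $Kw^*=\Lambda\sigma$, and that $\sigma\le\gamma$ by Eq. 3. The expansion $d(u+z)=\frac m2|z|^2-\frac{m^2}6\sum_\alpha z_\alpha^3+O(|z|^4)$ shows that $K\ge1$. It also shows that $K>1$ whenever an eigenvector with $cz=-\gamma z$ has $\sum_\alpha z_\alpha^3\neq0$. For two meanings, $K=1$.

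For $m\ge3$, the solution of the Curie–Weiss–Potts model states that $u$ minimizes $d(q)-\frac J2|q-u|^2$ if and only if $J\le2(m-1)\ln(m-1)/(m-2)$ [4, 5]. Hence the Hamming distance $c_{\alpha\beta}=1-\delta_{\alpha\beta}$ has

$$K=K_m=\frac{m(m-2)}{2(m-1)\ln(m-1)},\tag{7}$$

and every balanced $c$ has $K\le K_m$. For example, $K_3\approx1.08$ and $K_{20}\approx3.22$.

Finally, we ask that diversity be strong enough to discourage a drift of the average usage $\bar p$:

$$\kappa\gamma_0\ge m\sigma\Lambda.\tag{8}$$

For fixed $c$ and $w_D>0$, this holds for all readers once $n$ is large.

**Theorem 1.** *Let $c$ be balanced and let Eq. 8 hold. Then*

$$w^*\le w^\dagger\le Kw^*,\tag{9}$$

*and the transition is discontinuous whenever $w^\dagger>w^*$. If also $n\ge m$ and $r_{ii}\ge1-\eta\ge\frac12$ for all $i$, then*

$$w^\dagger\ge(1-2\eta)\,\frac n{n+m}\,Kw^*.\tag{10}$$

*For the Hamming distance the factor $n/(n+m)$ may be dropped.*

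*Proof.* Take $x_i=ts_iz$, where $s$ has zero sum, $rs=\lambda s$ and $cz=-\gamma z$. As $t\to0$, the ratio $G/I$ tends to $w^*$, so $w^\dagger\ge w^*$. For any code, Eqs. 3, 4, 6 and 8 give

$$G\le\Lambda\|x\|_c^2-\kappa\gamma_0|\bar x|^2\le\Lambda\sigma\,(S-m|\bar x|^2)\le Kw^*I.$$

If $G>wI$, then Eq. 4 and the second bound in Eq. 3 force some entry of $p$ to exceed $w/(mw^*)$. When $w^\dagger>w^*$, this keeps the optimal codes away from $u$ as $w\uparrow w^\dagger$.

For Eq. 10 we introduce a trial code that will be used repeatedly. Choose an integer $Q\ge m$, a probability vector $q=u+z\ne u$, and a set containing a fraction $\phi$ of the symbols. The *spike code* assigns $u+z$ to a fraction $1/Q$ of this set, $u-z/(Q-1)$ to the rest of it, and $u$ to all other symbols. These are probability vectors because $Q\ge m$, and $\bar p=u$. We have $\|x\|_c^2=\phi|z|_c^2/(Q-1)$, while Eq. 3 gives

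$$I\le\frac\phi Q\Big[d(q)+\frac{m|z|^2}{Q-1}\Big]\le\frac{\phi\,(Q-1+m)}{Q(Q-1)}\,d(q).$$

A nearly optimal $q$ in Eq. 6 therefore yields

$$\|x\|_c^2>\frac Q{Q+m}\,\sigma I.\tag{11}$$

By Gershgorin's theorem the eigenvalues of $r$ are at least $1-2\eta$. Thus $G\ge(1-2\eta)\Lambda\|x\|_c^2$ whenever $\bar p=u$, and $Q=n$ gives Eq. 10. For the Hamming distance, assign instead the $m$ cyclic shifts of $q$ to $m$ symbols and $u$ to the others. Then $\bar p=u$ and $\|x\|_c^2/I=|z|_c^2/d(q)$. ∎

At the lower end of Eq. 9 lies the behavior described in [1]. Suppose that $\lambda$ is a simple eigenvalue, with eigenvector $s$. We say that the *spectral scenario* holds if $w^\dagger=w^*$, the transition is continuous, and every limiting direction of the optimal codes as $w\uparrow w^*$ has the form $s_iz$ with $cz=-\gamma z$. A sufficient condition is

$$G<w^*I\quad\text{for every }p\ne u.\tag{12}$$

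Indeed, Eq. 12 gives $w^\dagger=w^*$. Any limit of optimal codes as $w\uparrow w^*$ has $G\ge w^*I$, so it equals $u$ (compare [7]). By the expansion in Eq. 4, a limit $e$ of $x/\|x\|$ satisfies $G(e)\ge\Lambda\gamma\|e-\bar e\|^2$. The bound in Eq. 4 then forces $\bar e=0$ and $G(e)=\Lambda\gamma\|e\|^2$. This places $e$ in the top eigenspaces of both $B$ and $-c$.

## 3. Two readers with the same spectrum

Our toy model and the general construction share one form. Partition the symbols into blocks, and let $P$ replace a function by its average on each block. Let $A$ be positive semidefinite, with $AP=0$ and a simple top eigenvalue 1. We consider readers

$$r=P_1+\lambda\,[A-M(P-P_1)],\qquad 0<\lambda<1,\qquad nw_D\ge1+\lambda M,\qquad \theta:=\frac{w_D}\lambda\le\frac1m,\tag{13}$$

with $M\ge4m\gamma/\gamma_0$. Their second eigenvalue is $\lambda$, and $B\le\lambda(A+\theta\,\mathrm{Id}-MP)$ as quadratic forms. In particular $\kappa\ge\lambda(M-\theta)\ge\lambda M/2$, while $\Lambda\le2\lambda$, so Eq. 8 holds. The term $-MP$ is an "anti-ferromagnet" that keeps the usage of meanings nearly uniform within each block.

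For such readers Eq. 12 can be checked one meaning at a time. Put $h(f)=f\ln f-f+1\ge0$.

**Lemma 1.** *Let the reader satisfy Eq. 13. Suppose that, for some $M_0\ge0$, every function $f\not\equiv1$ from the symbols to $[0,m]$ satisfies*

$$\langle f,Af\rangle+\theta\|f-1\|^2<2(1+\theta)\,\mathbb E h(f)+M_0\|Pf-1\|^2.\tag{14}$$

*If $M\ge(M_0+4m)\gamma/\gamma_0$, then the spectral scenario holds.*

*Proof.* For $p\ne u$ put $f_\alpha(i)=mp_{i\alpha}$, so that $S=\frac1m\sum_\alpha\mathbb Eh(f_\alpha)$. Summing Eq. 14 over the meanings gives

$$G\le\lambda\gamma\big(\langle x,Ax\rangle+\theta\|x\|^2\big)-\lambda M\gamma_0\|Px\|^2<w^*S-4m\lambda\gamma\|Px\|^2.$$

Moreover, $w^*d(\bar p)\le w^*m|\bar x|^2\le4\lambda\gamma\|Px\|^2$. Eq. 12 follows. ∎

Consider first a single block made of two equal classes, marked by $s=\pm1$, and let $A$ be the projection $P_s$ onto $s$. Write

$$\mu=\mathbb Ef,\qquad t=\mathbb E\,sf,\qquad \rho^2=\mathbb E(f-\mu-ts)^2.$$

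Since $h''\ge1/m$ on $(0,m]$, we have $2\mathbb Eh(f)\ge h(\mu+t)+h(\mu-t)+\rho^2/m$. With $\psi=t/\mu$,

$$h(\mu+t)+h(\mu-t)-2h(\mu)=\mu\big[(1+\psi)\ln(1+\psi)+(1-\psi)\ln(1-\psi)\big].$$

The bracket is the Ising cost of the 2-by-2 code in [1], and its series $\psi^2+\psi^4/6+\cdots$ has non-negative terms. Therefore

$$2\big[\mathbb Eh(f)-h(\mu)\big]\ge\frac{t^2}\mu+\frac{t^4}{6\mu^3}+\frac{\rho^2}m,\tag{15}$$

where the right side is read as zero if $\mu=0$. The inequality of arithmetic and geometric means gives $t^2-t^2/\mu\le t^4/(12\mu^3)+3\mu(\mu-1)^2$. Hence

$$2\mathbb Eh(f)\ge t^2+\frac{t^4}{12m^3}+\frac{\rho^2}m-3m(\mu-1)^2.$$

The left side of Eq. 14 equals $(1+\theta)t^2+\theta\rho^2+\theta(\mu-1)^2$. Comparing terms, we find that *a block of two equal classes satisfies Eq. 14 whenever $0<\theta\le1/m$ and $M_0\ge6m$.*

In the toy model, the two classes contain fractions $1/Q$ and $1-1/Q$ of the symbols. With probability $\lambda$ the reader reports a random symbol of the correct class, and otherwise it reports a completely random symbol. This is Eq. 13 with one block and with $A$ the projection onto the function

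$$\xi=\sqrt{Q-1}\ \text{ on the first class},\qquad \xi=-1/\sqrt{Q-1}\ \text{ on the second}.\tag{16}$$

The spectrum of $r$ is $1,\lambda,0,\dots,0$, whatever the value of $Q$.

Fix $\lambda\in(0,1)$, put $M=10m\gamma/\gamma_0$ and $w_D=(1+M)/n$, and let $n$ be a large multiple of $2Q$. With equal classes, Lemma 1 gives the spectral scenario. With $Q\ge m$, the spike code is proportional to $\xi$, so $G=\Lambda\|x\|_c^2$ and Eq. 11 gives $w^\dagger>Kw^*Q/(Q+m)$. In the sense of Kac [15], one cannot "hear" where in Eq. 9 the transition lies.

## 4. A general lower bound and the role of the smoothest mode

A glance at the eigenvector distinguishes the two toy readers. We now construct readers that no efficient test can distinguish unless P = NP.

**Theorem 2.** *Fix a balanced $c$ with $K>1$, and fix $0<\varepsilon<(K-1)/2$. Consider rational readers with $w_D=2/n$ that satisfy Eq. 8 and have a simple second eigenvalue, with eigenvector $s$. It is NP-hard to distinguish between the following cases.*

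*(a) The spectral scenario holds. In particular, $w^\dagger=w^*$.*

*(b) The transition is discontinuous and $w^\dagger>(K-\varepsilon)w^*$. Moreover, at every $w\ge(1+\varepsilon)w^*$, every optimal code satisfies $\sum_is_ip_i=0$.*

We use the PCP theorem in the following form [16, 17]. Consider Boolean formulas in conjunctive form with three distinct variables per clause. There is a constant $\zeta\in(0,1)$ for which it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\zeta$ of the clauses. We call the latter *frustrated*. They will give case (a), and satisfiable formulas will give case (b).

Let $V$ be the set of clauses, and label the seven satisfying assignments of each clause by $\ell\in[7]$. Let $\mathcal V$ be the linear space of real arrays $b_v(\ell)$ for which there are numbers $y$ and $y_X$, one for each variable $X$, such that

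$$\sum_\ell b_v(\ell)=y,\qquad \sum_{\ell:\ X\text{ true in }\ell}b_v(\ell)=y_X\tag{17}$$

for every clause $v$ and every variable $X$ in it. An element of the tensor power $\mathcal V^{\otimes k}$ is an array $a_v(\ell)$ with $v\in V^k$ and $\ell\in[7]^k$.

A satisfying assignment gives an element of $\mathcal V$ with a single entry 1 in each clause and zeros elsewhere. Its tensor power likewise has a single entry 1 for each $v\in V^k$. For a frustrated formula, in contrast, every element is spread over many labels. We write $|a_v|_\infty=\max_\ell|a_v(\ell)|$.

**Lemma 2.** *If the formula is frustrated, every $a\in\mathcal V^{\otimes k}$ satisfies*

$$\mathbb E_v|a_v|_\infty^2\le\frac{196}{\zeta k}\,\mathbb E_v|a_v|^2.\tag{18}$$

*Proof.* For $b\in\mathcal V$, let $\operatorname{sec}(b_v)$ be the second largest of the seven numbers $|b_v(\ell)|$, counted with multiplicity. By Eq. 17,

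$$|b_v|_\infty\le|y|+6\operatorname{sec}(b_v).$$

We claim that $\operatorname{sec}(b_v)\ge|y|/8$ for at least a fraction $\zeta$ of the clauses. This is trivial if $y=0$. Otherwise rescale to $y=1$, and set $X$ true exactly when $y_X>\frac12$. Suppose that $\operatorname{sec}(b_v)<\frac18$, and let $\ell$ be a label of largest modulus. For each variable $X$ of $v$, at most four labels disagree with $\ell$ on $X$, so their sum has modulus below $\frac12$. Thus $y_X>\frac12$ if $\ell$ makes $X$ true, and $y_X<\frac12$ otherwise. Our assignment therefore agrees with $\ell$ and satisfies $v$. The claim follows from frustration.

Now take $a\in\mathcal V^{\otimes k}$. Let $g_j(v)$ be the maximum of $\min(|a_v(\ell)|,|a_v(\ell')|)$ over pairs of labels that differ exactly in position $j$. Fix $v$, choose a maximizing pair for each $j$, and regard these pairs as $k$ edges. They form a forest, because a cycle would change some position exactly once. Root each tree and assign to each edge its endpoint farther from the root. Different edges receive different labels, so

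$$\sum_{j=1}^kg_j(v)^2\le|a_v|^2.\tag{19}$$

Next fix $j$ and all the clauses of $v$ except $v_j$. Each choice of the labels outside position $j$ gives a slice of $a$ that belongs to $\mathcal V$. Let $Y$ be the largest value of $|y|$ among these slices. It does not depend on $v_j$. The first part of the proof gives $|a_v|_\infty\le Y+6g_j(v)$ for every $v_j$, and $g_j(v)\ge Y/8$ for at least a fraction $\zeta$ of the $v_j$. Consequently

$$\mathbb E_{v_j}|a_v|_\infty^2\le(8\zeta^{-1/2}+6)^2\,\mathbb E_{v_j}g_j^2\le\frac{196}\zeta\,\mathbb E_{v_j}g_j^2.$$

Average over the other clauses, sum over $j$, and apply Eq. 19. ∎

To prove Theorem 2, we choose constants in the following order. None depends on the formula.

1. A rational $\beta\in(0,1)$ with $\beta^2K\ge K-\varepsilon$, and an even $Q\ge m$ with $Q/(Q+m)\ge\beta$. Put $\beta'=(1+\beta)/2$.
2. A number $\delta>0$ with $2-(1+\delta)^2-\delta\ge\beta'$.
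3. A number $\tau>0$ such that $\ln\mathbb Ee^{t\xi}\le(1+\delta)t^2/2$ for $|t|\le\tau$. It exists because $\xi$ in Eq. 16 is bounded, with mean 0 and variance 1.
4. An integer $k$ with $196/(\zeta k)\le\delta\tau^2/m^2$. Put $R=7^k$.
5. $M_0=6m+(m/\delta)^2$, and an integer $M$ exceeding both $(M_0+4m)\gamma/\gamma_0$ and $4m^2\gamma/(\gamma_0\varepsilon^2)$.
6. An integer $T$ with $6M/T\le(1-\beta/\beta')/m$.

The symbols form two copies of the set $V^k\times[Q]^R\times[T]$. We denote the middle coordinate by $\omega$ and index its $R$ letters by the labels $\ell\in[7]^k$. The first copy, the *plain half*, is one block. It is split into two equal classes $s=\pm1$ by the parity of the first letter of $\omega$, and we put $s=0$ on the other copy. That copy, the *hidden half*, has one block for each $v\in V^k$.

Let $\xi_\ell(\omega)$ take the first value in Eq. 16 if $\omega_\ell=1$ and the second value otherwise. Within a hidden block the $\xi_\ell$ are independent, with mean 0 and variance 1. Let $\Pi$ be the orthogonal projection onto the functions

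$$Z_a(v,\omega)=\sum_\ell a_v(\ell)\,\xi_\ell(\omega),\qquad a\in\mathcal V^{\otimes k},\tag{20}$$

extended by zero to the plain half. The ranges of $P_s$, $\Pi$ and $P$ are mutually orthogonal. The reader is given by Eq. 13 with

$$A=P_s+\beta\Pi,\qquad \lambda=\frac T{3Mn},\qquad w_D=\frac2n,\qquad\text{so that }\theta=\frac{6M}T.\tag{21}$$

Each of $P_s$, $\Pi$ and $P-P_1$ is an orthogonal projection onto functions that ignore the last coordinate, so its entries are at most $1/T$ in modulus. Hence $0\le r_{ij}\le2/n$, and $r$ is a legitimate reader. Since $\lambda M<1$, all the conditions in Eq. 13 hold, and so does Eq. 8. The smoothest mode is $s$. The number of symbols is $O(|V|^k)$. The range of $\Pi$ has a rational basis that can be found from Eq. 17 by Gaussian elimination, so $r$ is rational and computable in polynomial time.

*Suppose first that the formula is frustrated.* The operators $A$ and $P$ act separately on the two halves, so it suffices to verify Eq. 14 on each. The plain half was treated in section 3. On the hidden half, take $f$ with values in $[0,m]$ and write $Z=\Pi f=Z_a$. With averages now taken over this half,

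$$\mathbb E\,fZ=\|Z\|^2=\mathbb E_v|a_v|^2.$$

Let $\mathbb E^{(v)}$ be the average within block $v$, and put $\mu_v=\mathbb E^{(v)}f$. Call the block *good* if $\mu_v\le1+\delta$ and $|a_v|_\infty\le\tau$. In a good block, the Gibbs variational inequality and the independence of the $\xi_\ell$ give

$$\mathbb E^{(v)}fZ\le\mathbb E^{(v)}h(f)-h(\mu_v)+\mu_v\ln\mathbb E^{(v)}e^Z\le\mathbb E^{(v)}h(f)+\tfrac12(1+\delta)^2|a_v|^2.$$

In any other block we use $fZ\le(Z^2+m^2)/2$. By Markov's inequality and Lemma 2, the fraction of such blocks is at most $\|Pf-1\|^2/\delta^2+\delta\|Z\|^2/m^2$. Averaging over all blocks yields

$$2\|Z\|^2\le2\mathbb Eh(f)+\big[(1+\delta)^2+\delta\big]\|Z\|^2+(m/\delta)^2\|Pf-1\|^2,$$

and therefore

$$\beta'\|\Pi f\|^2\le2\mathbb Eh(f)+M_0\|Pf-1\|^2.\tag{22}$$

There is no additive error here, so Eq. 22 also controls arbitrarily weak or localized codes. Since $h''\ge1/m$, we have $(f-1)^2\le2mh(f)$. It follows that

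$$\beta\|\Pi f\|^2+\theta\|f-1\|^2\le2(\beta/\beta'+m\theta)\,\mathbb Eh(f)+M_0\|Pf-1\|^2.$$

The choice of $T$ gives $\beta/\beta'+m\theta\le1<1+\theta$, and $\mathbb Eh(f)>0$ unless $f\equiv1$. This proves Eq. 14, and Lemma 1 gives case (a).

*Suppose now that the formula is satisfiable.* Let $\ell(v)$ be the labels of a satisfying assignment. The function equal to $\xi_{\ell(v)}$ on each hidden block $v$ lies in the range of $\Pi$. Take the spike code on the hidden half that assigns $u+z$ to the symbols with $\omega_{\ell(v)}=1$. Its deviation is proportional to this function, so Eq. 11 gives

$$G=(\beta\lambda+w_D)\|x\|_c^2>\beta^2\Lambda\sigma I\ge(K-\varepsilon)w^*I.$$

Thus $w^\dagger>(K-\varepsilon)w^*$, and the transition is discontinuous by Theorem 1.

It remains to show that the smoothest mode is unused. Let $p$ be optimal at some $w\ge(1+\varepsilon)w^*$. Let $\mu_\alpha,t_\alpha,\rho_\alpha$ be the quantities in Eq. 15 for $f_\alpha(i)=mp_{i\alpha}$ on the plain half. Since $G\ge0$, $\|x\|\le1$ and $B\le\lambda(2\,\mathrm{Id}-MP)$, we have

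$$\frac{(\mu_\alpha-1)^2}{2m^2}\le\|Px\|^2\le\frac{2\gamma}{M\gamma_0}.$$

The choice of $M$ gives $\mu_\alpha<1+\varepsilon$. Now replace every row of $p$ in the plain half by the average of these rows. This leaves $Px$, $\Pi x$ and $\bar p$ unchanged. By Eqs. 2 and 15, the gain and the cost fall by

$$\Delta G\le\frac{\lambda\gamma}{2m^2}\sum_\alpha\big[(1+\theta)t_\alpha^2+\theta\rho_\alpha^2\big]\le\frac{w^*}{4m}\sum_\alpha\Big(t_\alpha^2+\frac{\rho_\alpha^2}m\Big),\qquad \Delta I\ge\frac1{4m}\sum_\alpha\Big(\frac{t_\alpha^2}{\mu_\alpha}+\frac{\rho_\alpha^2}m\Big).$$

The fitness would strictly increase unless all $t_\alpha$ and $\rho_\alpha$ vanish. Hence $p$ is constant on the plain half, and $\sum_is_ip_i=0$. This proves case (b) and Theorem 2. ∎

The two theorems together fix the best possible guarantee.

**Corollary.** *Fix a balanced $c$ with $K>1$, and let $1\le K'<K$. Unless P = NP, no polynomial-time algorithm returns, for every $r$ and $w_D$ satisfying Eq. 8, a number $w_0$ with $w_0\le w^\dagger\le K'w_0$. The spectral criterion achieves this with $K$ in place of $K'$.*

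*Proof.* Apply Theorem 2 with $K-\varepsilon>K'$. In case (a) we have $w_0\le w^*$, and in case (b) we have $w_0>w^*(K-\varepsilon)/K'$. Since $w^*$ is a fixed multiple of the known rational number $\Lambda$, the output separates the cases. ∎

The same argument applies to magnets. Consider a mean-field Potts model with $m\ge3$ states and an arbitrary symmetric coupling matrix $B$, whose top eigenvalue is $\Lambda>0$. Its free energy per site, relative to the disordered state, is $wS-G$, where $G$ is formed with the Hamming distance. The ordering temperature $\sup G/S$ is at least $2\Lambda/m$, by small deviations along the top eigenvector. It is at most $K_m\cdot2\Lambda/m$, because $G\le\Lambda\|x\|^2\le\Lambda\sigma S$. For our matrices $B$, case (a) gives $G\le w^*I\le w^*S$, and the spike code of case (b) has $S=I$. So no constant factor below $K_m$ is achievable in polynomial time unless P = NP.

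## 5. Discussion

For balanced meaning spaces and under Eq. 8, there are only two possibilities. If $K=1$, as for two meanings, the criterion of [1] gives the exact coding temperature of every reader. If $K>1$, it can miss the transition by any factor short of $K$, and yet no efficient criterion has a better constant-factor guarantee unless P = NP. Theorem 2 also shows that the order of the transition, and whether the emergent code uses the smoothest mode, are NP-hard to predict.

This is a worst-case statement. The hard readers have very many symbols, they are very noisy ($r_{ij}\le2/n$), and they have negative eigenvalues. We have not shown that the same factor is optimal for sparse or positive semidefinite readers, or when $\lambda$ is bounded away from zero. Some noise is necessary, since Eq. 10 pins the transition of an accurate reader with many symbols close to $Kw^*$.

For such accurate readers the correction to the spectral criterion is simple and can be large. Take the dimensions of the genetic code, 64 symbols and 20 meanings, and idealize the meanings as equidistant. Eq. 8 holds for $w_D\ge0.14$. If each symbol is misread with probability at most 1%, then Theorem 1 gives $3.15\le w^\dagger/w^*\le3.22$, whatever the symbol graph. Over this threefold range of prices the random state is a local fitness maximum, although a fitter code exists. This suggests extending the two-meaning evolution experiment sketched in [1] to several comparable meanings and looking for hysteresis. Whether a population can cross the fitness barrier is a dynamical question that the present analysis leaves open.
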